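\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\rs}{\mathrm{rs}}
\newcommand{\G}{\wh{\bm\Gamma}}
\newcommand{\La}{\bm\Lambda}
\newcommand{\PP}{\bm\Pi}
\newcommand{\ph}{\bm\varphi}

\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{\Large Optimal estimation of high-dimensional factor models when\\
the factor number is over-estimated without bound}
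\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The common component of an $n$-dimensional factor model is usually estimated from $\wh r$ principal components (PCs), and $\wh r$ often exceeds the true factor number $r$. Barigozzi and Cho (2020) showed that scaling the sample eigenvectors restores the uniform convergence rate of the oracle PC estimator, provided that $\wh r$ stays bounded and that there is an eigengap of order $n$. We show that their estimator loses this rate when $\wh r$ is large, and we remove the bound on $\wh r$ by scaling the rows of the eigenvector matrix instead of its columns. In their setting, the new estimator attains the oracle rate simultaneously for all $r\le\wh r\le n$, for any value of its tuning constant and without stationarity. The insensitivity to $\wh r$ persists when there is no eigengap: the factors may be arbitrarily weak, and both $r$ and the idiosyncratic eigenvalues may diverge. A lower bound shows that the resulting rate is minimax optimal, even among estimators that know $r$, apart from a logarithmic factor in one range of factor strengths.
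\end{abstract}

\section{Introduction}

Large panels of economic and financial time series are routinely summarised by a few latent factors \citep{sw02}. For observations $\mbf x_t=(x_{1t},\ldots,x_{nt})^\top$, $1\le t\le T$, the approximate factor model \citep{cr83} reads
\begin{align}\label{eq:model}
\mbf x_t=\bm\chi_t+\bm\vep_t,\qquad \bm\chi_t=\La\mbf f_t,
\end{align}
with $r$ factors $\mbf f_t$, an $n\times r$ loading matrix $\La$ and an idiosyncratic component $\bm\vep_t$. The principal component (PC) estimator of the common component $\bm\chi_t$ projects $\mbf x_t$ on the leading eigenvectors $\wh{\mbf w}_1,\ldots,\wh{\mbf w}_{\wh r}$ of the sample covariance matrix. Its classical theory \citep{bai03,flm13} presumes that $\wh r=r$. However, estimators of $r$ such as those of \citet{bn02} and \citet{ah13} often disagree. Since an omitted factor cannot be recovered later, a generous $\wh r$ is attractive.

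\citet{bc20} showed that such a choice can spoil the estimates of individual $\chi_{it}$. They proposed the scaled PC estimator
\begin{align}\label{eq:sc}
\wh{\bm\chi}^{\mathrm{sc}}_t=\sum_{j=1}^{\wh r}\omega_j\wh{\mbf w}_j\wh{\mbf w}_j^\top\mbf x_t,
\qquad \omega_j=\min\Big\{1,\frac{c_w^2}{n\Vert\wh{\mbf w}_j\Vert_\infty^2}\Big\}.
\end{align}
Their main result (Proposition~3 there) concerns its blockwise version, in which the eigenvectors are computed without the observations near time $t$. It states that, for a suitable constant $c_w$,
\begin{align}\label{eq:bc}
\max_{i\le n}\max_{t\le T}|\wh\chi^{\mathrm{sc}}_{it}-\chi_{it}|
=O_p\Big\{\Big(\sqrt{\frac{\log n}{T}}\vee\frac1{\sqrt n}\Big)\log T\Big\},
\end{align}
which is the rate they obtain for the oracle PC estimator with $\wh r=r$. The result requires $\wh r\le\bar r$ for a \emph{fixed} $\bar r$. It also requires weak stationarity, $r$ factor eigenvalues of order $n$, and bounded idiosyncratic eigenvalues.

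\subsection{Our contributions}

How far can $r$ be over-estimated? And does the protection survive when the eigengap is absent, which is when $r$ is hardest to determine? We show that there need be no limit on $\wh r$, and that no eigengap is required.

The scaling in \eqref{eq:sc} controls the spurious eigenvectors one at a time, so their contributions accumulate (Example~\ref{ex:one}). Instead, we control the Euclidean length of the whole vector of weights used for each series. This amounts to scaling the rows of $[\wh{\mbf w}_1,\ldots,\wh{\mbf w}_{\wh r}]$. The resulting \emph{row-scaled} PC estimator has the following properties.

\begin{enumerate}
\item[(a)] \emph{Unlimited over-estimation.} Under the conditions of \citet{bc20}, and without stationarity, it attains \eqref{eq:bc} simultaneously for all $r\le\wh r\le n$. This holds for every positive value of its tuning constant (Corollary~\ref{cor:bc}).

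\item[(b)] \emph{No eigengap.} The error bound remains free of $\wh r$ when the non-zero eigenvalues $\mu_j$ of $\La\La^\top$ are arbitrary, $r$ diverges, and the idiosyncratic eigenvalues are as large as $\sigma^2\to\infty$. Provided that the loading space is delocalised, the rate is
\begin{align}\label{eq:intro}
\Big\{\sqrt{\frac{r+\log n}{T}}+\sigma\sqrt{\frac rn}
+\max_{j\le r}\Big(\sqrt{\frac{r\mu_j}{n}}\wedge\frac{\sigma}{\sqrt{\mu_j}}\Big)\Big\}\log T .
\end{align}
A further logarithmic factor appears in one range of factor strengths, and it disappears if all PCs are retained and the weights are constrained in norm (Proposition~\ref{prop:main}).

\item[(c)] \emph{Optimality.} The rate \eqref{eq:intro}, including its logarithms, is minimax optimal over classes defined by a lower bound on $\mu_r$, even if $r$ is known (Proposition~\ref{prop:lower}). The oracle PC estimator need not be consistent on these classes (Example~\ref{ex:two}).
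\end{enumerate}

\subsection{Relationship to the existing literature}

The idea of exploiting the delocalisation of the loading space is due to \citet{bcf18} and \citet{bc20}. The latter also estimate the weights on observations distant from those to which they are applied. We use both ideas.

The closest subsequent work is \citet{ltwx26}, who show that unmodified PCs tolerate over-estimation and obtain valid inference in factor-augmented regression. Their working number of factors is fixed and $n/T$ converges. Their idiosyncratic component is serially independent, with a bounded and regular spectrum, and their factor eigenvalues diverge at a common rate. Over-specification is also studied by \citet{on15} for the aggregated squared error and by \citet{mw15} for panel regression. \citet{fl22} and \citet{ckl23} obtain robustness from pre-specified diversified weights. We are not aware of an earlier guarantee for individual common components that is uniform over all $\wh r\ge r$.

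Computationally, our estimator is a regularised PC regression, which is a known device \citep[e.g.,][]{ahww23}. Ridge-type shrinkage in factor models is studied by \citet{dgr08} and \citet{bn19}, and the prediction risk of PC regression by \citet{bbsw21}. \citet{hi21} analyses constrained least squares with errors in variables, allowing for weak factors, under independent rows or columns. The comparison with oracle weights in our Lemma~\ref{lem:det}~(i) is in the same spirit.

PC estimation with weak factors and known $r$ is treated by \citet{bn23} and \citet{fyz24}. For bounded $r$ and $\sigma$, the least favourable strength in \eqref{eq:intro} is $\mu_j\asymp\sqrt n$, a threshold that also arises for the local factors of \citet{fr22}. \citet{zhu19} shows that a missing entry cannot be estimated consistently when a factor is very weak. His parameter space allows localised factors, which our assumptions exclude.

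\subsubsection*{Structure of the paper}

Section~\ref{sec:model} states the assumptions and shows the limits of existing estimators. Section~\ref{sec:est} presents the new estimator, its error bound and the lower bound, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\subsubsection*{Notation}

We write $\Vert\cdot\Vert$ for the Euclidean and spectral norms, and $\ph_i$ for the $i$-th coordinate vector of $\R^n$. For a random variable $X$, let $\Vert X\Vert_p=(\E|X|^p)^{1/p}$ and $\Vert X\Vert_{\psi_1}=\inf\{x>0:\E e^{|X|/x}\le2\}$. For a random vector, $\Vert\mbf X\Vert_{\psi_1}=\sup_{\Vert\mbf v\Vert=1}\Vert\mbf v^\top\mbf X\Vert_{\psi_1}$. The relation $a\lesssim b$ means that $a\le Cb$ for large $T$, where $C$ depends only on quantities declared to be fixed, and $a\asymp b$ means $a\lesssim b\lesssim a$. Maxima and minima are denoted by $\vee$ and $\wedge$.

\section{The approximate dynamic factor model}\label{sec:model}

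\subsection{Model and assumptions}

The matrix $\La$ is deterministic and has rank $r\ge1$. Let $\mu_1\ge\cdots\ge\mu_r>0$ be the non-zero eigenvalues of $\La\La^\top$, and let the $n\times r$ matrix $\mbf W$ hold corresponding orthonormal eigenvectors. The constants $c_0,B,c_\alpha,\beta,\kappa>0$ and $\nu\in(0,1)$ below are fixed. Everything else, including $r$ and $\sigma$, may vary with $T$.

\begin{assum}[Identification]\label{as:id}
(i) $\E(\mbf f_t\mbf f_t^\top)=\mbf I_r$ and $\E(\bm\vep_t\mbf f_t^\top)=\mbf 0$ for all $t$.
(ii) $\max_{i\le n}\Vert\mbf W^\top\ph_i\Vert\le h$, where $h=c_0\sqrt{r/n}$.
\end{assum}

\begin{assum}[Tail behaviour]\label{as:tail}
For some $\sigma\ge1$ and all $i,t$, we have $\Vert\mbf f_t\Vert_{\psi_1}\le B$, $\Vert\vep_{it}\Vert_{\psi_1}\le B$ and $\Vert\bm\vep_t\Vert_{\psi_1}\le B\sigma$.
\end{assum}

\begin{assum}[Strong mixing]\label{as:mix}
The strong mixing coefficients of $\{(\mbf f_t,\bm\vep_t)\}$ satisfy $\alpha(b)\le\exp(-c_\alpha b^\beta)$ for all $b\ge1$.
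\end{assum}

\begin{assum}[Dimensions]\label{as:dim}
As $T\to\infty$, we have $n\to\infty$, and eventually $n\le T^\kappa$, $r\le T^{(\beta\wedge1)/12}$ and $r\sigma^2\le n^\nu$.
\end{assum}

Assumption~\ref{as:id}~(ii) is the incoherence condition of \citet{cr09}. It restricts the column space of $\La$ and places no restriction on the $\mu_j$. If the loadings are bounded by $\bar\lambda$ in absolute value and $\mu_r\ge\underline c\,n$, then
\begin{align}\label{eq:incoh}
\Vert\mbf W^\top\ph_i\Vert\le\Vert\La^\top\ph_i\Vert/\sqrt{\mu_r}\le\bar\lambda\,\underline c^{-1/2}\sqrt{r/n}.
\end{align}
Hence Assumptions~1--4 of \citet{bc20} imply ours, with $r$ fixed and $\sigma=1$.

Assumption~\ref{as:tail} allows idiosyncratic eigenvalues of order $\sigma^2$. For instance, $\bm\vep_t$ may contain a local factor that affects $\sigma^2$ of the series. Such eigenvalues may exceed some of the $\mu_j$. In fact $r$ need not be identified: if $r\ge2$ and $\mu_r\le\sigma^2$, the last factor can be moved into $\bm\vep_t$ at the cost of doubling $B$ and $c_0$. Over-estimation therefore cannot be avoided by a better estimator of $r$.

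\subsection{PC estimators when $\wh r$ diverges or the eigengap is small}

The first example shows that some bound on $\wh r$ is necessary for \eqref{eq:bc}, even with white noise.

\begin{ex}[Diverging $\wh r$]\label{ex:one}
Let $n=T$ and $x_{it}=f_t+\vep_{it}$, where all $f_t$ and $\vep_{it}$ are independent $\mc N(0,1)$. Fix any $c_w>0$, and let $\wh r\to\infty$ be deterministic with $\wh r\le n/2$. The blockwise estimator at $t=1$ is $\mbf Q\mbf x_1$, where $\mbf Q=\sum_{j\le\wh r}\omega_j\wh{\mbf w}_j\wh{\mbf w}_j^\top$ is independent of $(f_1,\bm\vep_1)$.

The law of the data is invariant under orthogonal maps that fix $(1,\ldots,1)^\top$. Up to sign, the part of $\wh{\mbf w}_j$ orthogonal to this vector therefore has a uniformly distributed direction. Concentration on the sphere and a union bound give $\max_{j\le\wh r}\Vert\wh{\mbf w}_j\Vert_\infty^2\lesssim\log(n)/n$, and so $\min_j\omega_j\gtrsim1/\log n$, with probability tending to one. Given $\mbf Q$ and $f_1$, the error is $\mbf Q\bm\vep_1$ plus a constant vector. By Anderson's inequality, its squared norm is stochastically at least $\min_j\omega_j^2$ times a chi-squared variable with $\wh r$ degrees of freedom. Thus, with probability tending to one,
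\[
\max_{i\le n}|\wh\chi^{\mathrm{sc}}_{i1}-\chi_{i1}|\gtrsim\frac{\sqrt{\wh r/n}}{\log n}.
\]
This is $n^{-1/4}/\log n$ for $\wh r\asymp\sqrt n$ and $1/\log n$ for $\wh r\asymp n$, whereas the rate in \eqref{eq:bc} is $n^{-1/2}\log^{3/2}n$.
\end{ex}

The second example shows that knowing $r$ is not enough when a factor is weak.

\begin{ex}[Inconsistency of the oracle PC estimator]\label{ex:two}
Let $n=T$, $\mbf w=(n-1)^{-1/2}(1,\ldots,1,0)^\top$, $\La=\sqrt{\log n}\,\mbf w$ and $\bm\vep_t=(\mbf w+\ph_n)z_t$, where all $f_t$ and $z_t$ are independent $\mc N(0,1)$. Our assumptions hold with $r=\sigma=1$. In the basis $(\mbf w,\ph_n)$, the data are $(\sqrt{\log n}\,f_t+z_t,\ z_t)$. Up to factors $1+o_p(1)$, their sample second moments are $\log n$ and $1$, and their sample cross-moment is $1$. Up to such factors and a sign, the leading eigenvector is therefore $(1,1/\log n)$. Since $\max_t|f_t|/\sqrt{2\log n}\to1$ in probability, the PC estimator with $\wh r=1$ satisfies $\max_t|\wh\chi^{\mathrm{pc}}_{nt}|\to\sqrt2$ in probability, although $\chi_{nt}=0$.
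\end{ex}

\section{Row-wise modification of the PC estimator}\label{sec:est}

\subsection{Row-scaled PC estimator}

An estimator of $\chi_{it}$ of the form $\mbf a^\top\mbf x_t$ has error
\begin{align}\label{eq:err}
\mbf a^\top\mbf x_t-\chi_{it}=\mbf a^\top\bm\vep_t-(\ph_i-\mbf a)^\top\La\mbf f_t .
\end{align}
The first term is governed by $\Vert\mbf a\Vert$, however many eigenvectors are used to build $\mbf a$. The second vanishes at $\mbf a=\mbf W\mbf W^\top\ph_i$, a vector of length at most $h$. We therefore look for the best fit to the $i$-th series among short vectors in the span of the retained eigenvectors.

Divide $\{1,\ldots,T\}$ into four consecutive quarters $J_1,\ldots,J_4$ whose sizes differ by at most one. Let $J_l^\circ$ be $J_l$ without its first and last $\lceil\sqrt T\rceil$ points. We carry out the following steps for both triples
\[
(\mc I,\mc A,\mc B)=(J_1\cup J_2,J_3^\circ,J_4^\circ)\quad\text{and}\quad(\mc I,\mc A,\mc B)=(J_3\cup J_4,J_1^\circ,J_2^\circ).
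\]
For $1\le k\le n$, let $\mc V_k$ be the span of the $k$ leading eigenvectors of $|\mc A|^{-1}\sum_{t\in\mc A}\mbf x_t\mbf x_t^\top$, omitting those with eigenvalue zero. The row-scaled PC estimator with $k$ components is
\begin{align}
\wh\chi^{\rs}_{it}(k)&=\wh{\mbf a}_{ik}^\top\mbf x_t\quad\text{for }t\in\mc I,\quad\text{where}\nonumber\\
\wh{\mbf a}_{ik}&=\arg\min_{\mbf a\in\mc V_k}\Big\{\frac1{|\mc B|}\sum_{t\in\mc B}(x_{it}-\mbf a^\top\mbf x_t)^2+\pen(\Vert\mbf a\Vert)\Big\}.\label{eq:rs}
\end{align}
If there are several minimisers, we take the shortest. With $\tau_0=n\log(n)/T$ and a fixed $c$, any one of the following penalties may be used.
\begin{enumerate}
\item[(P1)] $\pen(u)=0$ for $u\le c\sqrt{r/n}$ and $\pen(u)=\infty$ otherwise, where $c\ge4c_0$.
\item[(P2)] $\pen(u)=2c\sigma u+\tau_0u^2$, where $c\ge c_*$ for a threshold $c_*$ that depends only on the constants in Assumptions~\ref{as:id}--\ref{as:dim}.
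\item[(P3)] $\pen(u)=c(\sqrt n+\tau_0)u^2$ with \emph{any} $c>0$, when $r$ and $\sigma$ have fixed upper bounds.
\end{enumerate}

To explain the name, suppose that $\mc A$ and $\mc B$ coincide and that the sample eigenvalues are $\wh\mu_j$. Then \eqref{eq:rs} gives
\[
\wh\chi^{\rs}_{it}(k)=\sum_{j\le k}\frac{\wh\mu_j}{\wh\mu_j+\tau_i}\,\wh w_{ij}\,\wh{\mbf w}_j^\top\mbf x_t
\quad\text{for some }\tau_i\in[0,\infty].
\]
Under (P1), $\tau_i$ is the smallest value that brings the length of the scaled row $(\wh w_{i1},\ldots,\wh w_{ik})$ down to at most $c\sqrt{r/n}$.

To state the main result, let $\ell_T=(\log T)^{4+3/\beta}$ and
\[
\eta=\sqrt{\frac{r+\log n}{T}},\qquad
\rho=\max_{j\le r}\Big(h\sqrt{\mu_j}\wedge\frac\sigma{\sqrt{\mu_j}}\Big),\qquad
\mc R=(\eta+h\sigma+\rho)\log T.
\]
Thus $\mc R$ has the order \eqref{eq:intro}, and $\rho\le\sqrt{h\sigma}\wedge(\sigma/\sqrt{\mu_r})$. Write
\[
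\mathrm{err}(k)=\max_{i\le n}\max_{t\le T}|\wh\chi^{\rs}_{it}(k)-\chi_{it}|.
\]

\begin{prop}\label{prop:main}
Let Assumptions~\ref{as:id}--\ref{as:dim} hold, and let the penalty be (P1), (P2) or (P3). There is a fixed $C$ such that the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] If no $\mu_j$ satisfies $\sigma/h<\mu_j\le n\ell_T/T$, then $\max_{r\le k\le n}\mathrm{err}(k)\le C\mc R$.
\item[(ii)] For arbitrary $\mu_1,\ldots,\mu_r$, we have $\max_{r\le k\le n}\mathrm{err}(k)\le C\ell_T^{3/2}\mc R$.
\item[(iii)] For arbitrary $\mu_1,\ldots,\mu_r$, under (P1) or (P3), we have $\mathrm{err}(n)\le C\mc R$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:main}. The condition in (i) holds for all factor strengths if $\sqrt{nr}\le\sigma T/(c_0\ell_T)$, which for bounded $r$ allows $n$ to be almost as large as $T^2$. It also holds for all $n$ if $\mu_r>n\ell_T/T$. In particular, \eqref{eq:incoh} and part (i) give the following strengthening of \eqref{eq:bc}.

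\begin{cor}\label{cor:bc}
Let Assumptions~\ref{as:id}~(i) and \ref{as:tail}--\ref{as:dim} hold with $r$ fixed and $\sigma=1$. Suppose that the loadings are bounded and $\mu_r\gtrsim n$. Then, under (P3) with any $c>0$,
\[
\max_{r\le k\le n}\ \max_{i\le n}\ \max_{t\le T}|\wh\chi^{\rs}_{it}(k)-\chi_{it}|
=O_p\Big\{\Big(\sqrt{\frac{\log n}{T}}\vee\frac1{\sqrt n}\Big)\log T\Big\}.
\]
\end{cor}

Since the bounds are simultaneous in $k$, they apply to any data-dependent $\wh r$ with $\p(\wh r\ge r)\to1$. One may also take $\wh r=n$ and not estimate $r$ at all. In both Examples~\ref{ex:one} and~\ref{ex:two}, Proposition~\ref{prop:main} gives the rate $n^{-1/2}\log^{3/2}n$ for every $\wh r\ge1$.

\begin{rem}[Choice of the penalty]
None of the penalties involves the $\mu_j$ or $\wh r$. Penalty (P1) does not involve $\sigma$, so it adapts to local factors of unknown strength. For fixed $r$, its radius plays the role of $c_w/\sqrt n$ in \eqref{eq:sc}. Penalty (P2) does not involve $r$, so it adapts to an unknown and diverging factor number. Penalty (P3) involves no unknown quantity.
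\end{rem}

\begin{rem}[Why $\wh r$ does not enter]
The idiosyncratic component enters the first-order condition of \eqref{eq:rs} chiefly through the $i$-th column of its sample covariance matrix, projected on $\mc V_k$. For $n\gg T$ and white noise, this column has length of order $\sqrt{n/T}$. However, every $\mc V_k$ lies in $\mc V_n$, which has dimension at most $T$ and is computed from a different sample. The projection on $\mc V_n$ has length $O_p(\sigma)$, and this single bound serves for all $k$.
\end{rem}

\subsection{Optimality}

In view of Example~\ref{ex:two}, we compare the row-scaled estimator with all estimators that know $r$. Let $\mc M(\underline\mu)$ be the class of models with given $(n,T,r,\sigma)$ that satisfy Assumptions~\ref{as:id}--\ref{as:mix} and $\mu_r\ge\underline\mu$. We consider $0\le\underline\mu\le n/r$, where $n/r$ is the largest value compatible with $\max_i\E\chi_{it}^2\le1$. On this class $\mc R\lesssim\mc R^*$, where
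\[
\mc R^*=\Big\{\sqrt{\frac{r+\log n}{T}}+\min\Big(\Big(\frac{r\sigma^2}{n}\Big)^{1/4},\frac{\sigma}{\sqrt{\underline\mu}}\Big)\Big\}\log T .
\]

\begin{prop}\label{prop:lower}
Let Assumption~\ref{as:dim} hold, and let $B\ge3$, $c_0\ge2$ and $0\le\underline\mu\le n/r$. Suppose that $r\wedge\log T\lesssim\log n$. Then, for some fixed $c_1>0$,
\[
\liminf_{T\to\infty}\ \inf_{\wt\chi}\ \sup_{\mc M(\underline\mu)}
\p\Big(\max_{i\le n}\max_{t\le T}|\wt\chi_{it}-\chi_{it}|\ge c_1\mc R^*\Big)\ge\frac12 .
\]
The infimum is over all estimators, which may depend on $r$, $\sigma$ and $\underline\mu$.
\end{prop}

The proof is in Appendix~\ref{app:lower}. The side condition holds if $r$ is bounded or if $n$ grows like a power of $T$. Proposition~\ref{prop:main} holds along every sequence of models, and hence uniformly over $\mc M(\underline\mu)$. Its part (iii) thus shows that $\mc R^*$ is the minimax rate. For bounded $r$ and $\sigma$, this is \eqref{eq:bc} when $\underline\mu\asymp n$, and $(\sqrt{\log(n)/T}+n^{-1/4})\log T$ when $\underline\mu=0$.

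\section{Conclusions}\label{sec:conc}

Over-estimating the factor number by any amount need not slow the uniform rate at which the common component is recovered. It suffices to control the length of the weight vector of each series, and the same device gives the minimax rate when there is no eigengap.

Our results concern rates only. Sample splitting may cost a constant factor in efficiency, and we have not studied finite-sample performance. When $r$ and $\sigma$ both diverge, the penalty requires the order of one of them. We do not know whether a logarithmic factor is necessary in Proposition~\ref{prop:main}~(ii).

\appendix
\numberwithin{equation}{section}

\section{Proofs of the main results}

\subsection{Preliminaries}\label{app:prelim}

It suffices to treat one triple $(\mc I,\mc A,\mc B)$. For large $T$, the sets $\mc A$ and $\mc B$ are intervals of length at least $T/5$, at distance at least $\sqrt T$ from each other and from $\mc I$. Both lie on the same side of $\mc I$. After rotating $\mbf f_t$, which preserves the assumptions, we may suppose that $\La=\mbf W\,\mathrm{diag}(\sqrt{\mu_1},\ldots,\sqrt{\mu_r})$. We set $\mu_0=\infty$ and $\mu_{r+1}=0$. By Assumption~\ref{as:dim}, $\eta\to0$ and $h\sigma\le c_0n^{-(1-\nu)/2}\to0$.

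Let $\PP_k$ be the orthogonal projection on $\mc V_k$. Let $\G_x$, $\G_f$, $\G_\vep$ and $\G_{\vep f}$ be the averages over $t\in\mc B$ of $\mbf x_t\mbf x_t^\top$, $\mbf f_t\mbf f_t^\top$, $\bm\vep_t\bm\vep_t^\top$ and $\bm\vep_t\mbf f_t^\top$. A superscript $\mc A$ denotes the same averages over $\mc A$. Then
\begin{align}\label{eq:decomp}
\G_x=\La\G_f\La^\top+\La\G_{\vep f}^\top+\G_{\vep f}\La^\top+\G_\vep .
\end{align}
The next three lemmas are proved in Appendix~\ref{app:further}, under Assumptions~\ref{as:id}--\ref{as:dim}.

\begin{lem}\label{lem:event}
For some fixed $K\ge1$, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] $\Vert\G_f-\mbf I_r\Vert\le1/12$ and $\max_i\Vert\G_{\vep f}^\top\ph_i\Vert\le K\eta$.
\item[(ii)] Each of $\Vert\PP_n\G_{\vep f}\Vert$, $\max_i\Vert\PP_n\G_\vep\ph_i\Vert$ and $h\Vert\PP_n\G_\vep\PP_n\Vert$ is at most $K\sigma$.
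\item[(iii)] $\max_{k\ge r}\Vert(\mbf I_n-\PP_k)\La\Vert^2\le K\{\sigma^2+n\ell_T/(T\log T)\}$ and $\Vert(\mbf I_n-\PP_n)\La\Vert^2\le K(\sigma^2+n/T)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:eval}
With probability tending to one, simultaneously for all $i,k\le n$,
\[
\max_{t\in\mc I}|\wh\chi^{\rs}_{it}(k)-\chi_{it}|\lesssim\big(\Vert\La^\top(\ph_i-\wh{\mbf a}_{ik})\Vert+\sigma\Vert\wh{\mbf a}_{ik}\Vert\big)\log T .
\]
\end{lem}

The third lemma is deterministic. It splits the factors at an index $s$, but it needs no gap between $\mu_s$ and $\mu_{s+1}$.

\begin{lem}\label{lem:det}
There is a fixed $K_1$ such that the following holds on the event of Lemma~\ref{lem:event}, for large $T$. Let $i,k\le n$ and $0\le s\le r$ satisfy
\begin{align}\label{eq:adm}
\sqrt{\mu_s}\ge\max\{2\Vert(\mbf I_n-\PP_k)\La\Vert,\ 8K\sigma\}.
\end{align}
For $\mbf a\in\mc V_k$, put $\mbf g=\PP_k\G_x(\ph_i-\mbf a)$.
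\begin{enumerate}
\item[(i)] If $\Vert\mbf a\Vert\ge4h$ and $\mbf g=\tau\mbf a$ for some $\tau\ge0$, then
\[
\Vert\mbf g\Vert\,\Vert\mbf a\Vert\le K_1(\sigma\Vert\mbf a\Vert+\eta^2+h^2\mu_{s+1}).
\]
\item[(ii)] For every $\mbf a\in\mc V_k$,
\[
\Vert\La^\top(\ph_i-\mbf a)\Vert\le K_1\Big\{\eta+(h+\Vert\mbf a\Vert)\Big(\sigma+\sqrt{\mu_{s+1}}+\frac{\sigma}{h\sqrt{\mu_s}}\Big)+\frac{\Vert\mbf g\Vert}{\sqrt{\mu_s}}\Big\}.
\]
\end{enumerate}
\end{lem}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

We work on the events of Lemmas~\ref{lem:event} and~\ref{lem:eval}, and take $c_*=K_1+1$. Let $\bar\tau=c_0^2\eta^2/h^2=(n/T)(1+r^{-1}\log n)$ under (P1), and $\bar\tau=\tau_0$ under (P2) and (P3). In all cases,
\[
n/T\le\bar\tau\le2\tau_0\qquad\text{and}\qquad h^2n/T\lesssim\eta^2\lesssim h^2\bar\tau .
\]
Under (P1) and (P3) we also have $h^2\bar\tau\lesssim\eta^2$.

\medskip\noindent\emph{Step 1: choice of $s$.}
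For parts (i) and (ii), let $\theta=(\sigma/h)\vee(n\ell_T/T)$. For part (iii), let $\theta=(\sigma/h)\vee(8K\bar\tau)$. Let $s$ be the number of $\mu_j$, $1\le j\le r$, that exceed $\theta$. Put $q=\ell_T$ for part (ii) and $q=1$ otherwise. Since $\sigma^2=o(\sigma/h)$, Lemma~\ref{lem:event}~(iii) gives \eqref{eq:adm} for large $T$, for all $k\ge r$ in parts (i) and (ii) and for $k=n$ in part (iii). We claim that
\begin{align}\label{eq:three}
\frac{\sigma}{\sqrt{\mu_s}}\le\rho,\qquad
\frac{h\bar\tau}{\sqrt{\mu_s}}\lesssim\eta,\qquad
h\sqrt{\mu_{s+1}}\lesssim\rho+\sqrt q\,\eta .
\end{align}
The first inequality holds because $\mu_s>\sigma/h$. The left side of the second is at most $2h\sqrt{n/T}\log(n)/\sqrt{\ell_T}\lesssim\eta$ in parts (i) and (ii), and at most $h\sqrt{\bar\tau}\lesssim\eta$ in part (iii). For the third, if $\mu_{s+1}\le\sigma/h$ then $h\sqrt{\mu_{s+1}}\le\rho$, and this is always the case in part (i). Otherwise $\mu_{s+1}\le n\ell_T/T$ in part (ii) and $\mu_{s+1}\le8K\bar\tau$ in part (iii), so that $h\sqrt{\mu_{s+1}}\lesssim\sqrt q\,\eta$.

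\medskip\noindent\emph{Step 2: size of the weights and of the gradient.}
Let $\mbf a=\wh{\mbf a}_{ik}$, and define $\mbf g$ as in Lemma~\ref{lem:det}. The gradient within $\mc V_k$ of the least squares term in \eqref{eq:rs} is $-2\mbf g$. Hence, when $\mbf a\ne\mbf0$, the optimality conditions give $\mbf g=\tau\mbf a$ for some $\tau\ge0$. By \eqref{eq:three} and $\rho^2\le h\sigma$, we have $\eta^2+h^2\mu_{s+1}\lesssim qh(\sigma+h\bar\tau)$. Lemma~\ref{lem:det}~(i) therefore yields
\begin{align}\label{eq:key}
(\Vert\mbf g\Vert-K_1\sigma)\Vert\mbf a\Vert\lesssim qh(\sigma+h\bar\tau)\qquad\text{whenever }\Vert\mbf a\Vert\ge4h .
\end{align}
We deduce for each penalty that
\begin{align}\label{eq:ag}
\Vert\mbf a\Vert\lesssim qh\qquad\text{and}\qquad\Vert\mbf g\Vert\lesssim q(\sigma+h\bar\tau).
\end{align}

Under (P1), the first bound follows from the constraint. Either $\mbf g=\mbf0$, or $\Vert\mbf a\Vert=c\sqrt{r/n}\ge4h$ and \eqref{eq:key} gives the second.

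Under (P2), $\Vert\mbf g\Vert\le c\sigma+\bar\tau\Vert\mbf a\Vert$, with equality when $\mbf a\ne\mbf0$. If $\Vert\mbf a\Vert\ge4h$, then $\Vert\mbf g\Vert-K_1\sigma\ge\sigma+h\bar\tau$. So \eqref{eq:key} gives the first bound, and the second follows.

Under (P3), $\Vert\mbf g\Vert=c(\sqrt n+\tau_0)\Vert\mbf a\Vert\asymp(\sigma+h\bar\tau)\Vert\mbf a\Vert/h$, because $r$ and $\sigma$ are bounded. Hence there is a fixed $C_1\ge4$ such that $\Vert\mbf a\Vert\ge C_1h$ implies $\Vert\mbf g\Vert-K_1\sigma\ge\sigma+h\bar\tau$. We conclude as for (P2).

\medskip\noindent\emph{Step 3: conclusion.}
Inserting \eqref{eq:three} and \eqref{eq:ag} in Lemma~\ref{lem:det}~(ii) gives
\[
\Vert\La^\top(\ph_i-\mbf a)\Vert+\sigma\Vert\mbf a\Vert
\lesssim\eta+q\Big(h\sigma+h\sqrt{\mu_{s+1}}+\frac{\sigma+h\bar\tau}{\sqrt{\mu_s}}\Big)
\lesssim q^{3/2}(\eta+h\sigma+\rho).
\]
The constants do not depend on $i$ or $k$, so Lemma~\ref{lem:eval} completes the proof.\qed

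\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

It suffices to prove the bound for each of the two terms of $\mc R^*$ separately. All the models below are independent over time, so Assumption~\ref{as:mix} holds. Let $\mbf w_1,\ldots,\mbf w_r$ be the normalised indicator vectors of disjoint subsets of $\{i:i\le n/2\}$, each of size $\lfloor n/(2r)\rfloor$. For large $T$, their entries are at most $\sqrt{3r/n}$.

Let $\mbf u_t=z_{0t}(z_{1t},\ldots,z_{r+1,t})^\top$, where all $z_{jt}$ are independent $\mc N(0,1)$. The law of $\mbf u_t$ is rotation invariant with identity covariance. Moreover $\Vert\mbf u_t\Vert_{\psi_1}\le2$, since $\E e^{|z_{0t}z_{1t}|/2}\le\E e^{(z_{0t}^2+z_{1t}^2)/4}=2$. Consider the event that $|z_{0t}|\wedge|z_{1t}|\ge\frac12\sqrt{\log T}$ and $\sum_{j=2}^rz_{jt}^2\ge(r-1)/2$. By the Gaussian tail estimate and the Paley--Zygmund inequality, its probability is at least $T^{-1/2}$ for large $T$. Hence, with probability tending to one,
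\begin{align}\label{eq:large}
\max_{t\le T}|u_{1t}|\ge\tfrac14\log T\qquad\text{and}\qquad\max_{t\le T}\sum_{j\le r}u_{jt}^2\gtrsim(r+\log T)\log T .
\end{align}

\medskip\noindent\emph{The second term.}
We give two decompositions of the same data. Let $\mu=\underline\mu\vee(\sigma\sqrt{n/r})$, and define $\phi\in(0,\pi/4]$ by $\sin\phi=\sigma/\sqrt{2\mu}$. The first model has
\[
\La=\sqrt{2\mu}\,[\mbf w_1,\ldots,\mbf w_r],\qquad\mbf f_t=(u_{1t},\ldots,u_{rt})^\top,\qquad\bm\vep_t=\ph_nu_{r+1,t}.
\]
Put $u'_{1t}=u_{1t}\cos\phi+u_{r+1,t}\sin\phi$ and $u'_{r+1,t}=-u_{1t}\sin\phi+u_{r+1,t}\cos\phi$. The second model replaces the first factor by $u'_{1t}$, and replaces the first column of $\La$ and the idiosyncratic component by
\[
\sqrt{2\mu}\cos\phi\;\mbf w_1+\sin\phi\;\ph_n\qquad\text{and}\qquad\bm\vep'_t=(\cos\phi\;\ph_n-\sigma\mbf w_1)u'_{r+1,t}.
\]
Substitution shows that $\mbf x_t$ is the same in both models.

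In both, the columns of the loading matrix have disjoint supports and squared norms at least $\mu$. After normalising the columns, the new entry in row $n$ is at most $\sin\phi/\sqrt\mu\le\sigma/\mu\le\sqrt{r/n}$, and all other entries are at most $\sqrt{3r/n}$. The vector $\cos\phi\;\ph_n-\sigma\mbf w_1$ has norm at most $\sqrt2\sigma$, and its entries are bounded by one for large $T$. Thus both models belong to $\mc M(\underline\mu)$.

The common component of series $n$ is zero in the first model and $u'_{1t}\sin\phi$ in the second. By \eqref{eq:large} and rotation invariance, the two maximal errors of any estimator add up to at least $\frac14\sin\phi\log T$, with probability tending to one. In one of the models, the error is therefore at least $\frac18\sin\phi\log T$ with probability at least $1/2-o(1)$. It remains to note that $\sqrt2\sin\phi=\min\{(r\sigma^2/n)^{1/4},\sigma/\sqrt{\underline\mu}\}$.

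\medskip\noindent\emph{The first term.}
Let $\mbf f_t=(u_{1t},\ldots,u_{rt})^\top$, and let $\bm\vep_t\sim\mc N(\mbf0,\mbf I_n)$ be independent of the factors. For $i\le n/2$, let the row $\bm\lambda_i^\top$ of $\La$ be that of $\sqrt{n/r}\,[\mbf w_1,\ldots,\mbf w_r]$. For $i>n/2$, draw the $\bm\lambda_i$ independently from the prior $\mc N(\mbf0,T^{-1}\mbf I_r)$. Then $\mu_r\ge n/r$. With prior probability tending to one, $\max_i\Vert\bm\lambda_i\Vert\le\sqrt3$, and then the model lies in $\mc M(\underline\mu)$ by the first inequality of \eqref{eq:incoh}.

Given the data and the factors, the $\bm\lambda_i$ with $i>n/2$ are independent Gaussian vectors with covariance $(T\mbf I_r+\sum_t\mbf f_t\mbf f_t^\top)^{-1}$. Since $\E\Vert\mbf f_t\Vert^4/T=3r(r+2)/T\to0$, Chebyshev's inequality in the Frobenius norm gives $\Vert\sum_t\mbf f_t\mbf f_t^\top\Vert\le2T$ with probability tending to one. Let $t^*$ maximise $\Vert\mbf f_t\Vert$. On this event and \eqref{eq:large}, the $\chi_{it^*}$ with $i>n/2$ are conditionally independent and Gaussian, with a common variance
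\[
\varsigma^2\ge\Vert\mbf f_{t^*}\Vert^2/(3T)\gtrsim(r+\log T)\log(T)/T .
\]
The conditional probability that an estimator is within $\varsigma\sqrt{\log n}$ of all of them is at most
\[
\p\big(|\mc N(0,1)|\le\sqrt{\log n}\big)^{n/2}\le(1-n^{-2/3})^{n/2}\to0 .
\]
The condition $r\wedge\log T\lesssim\log n$ implies $(r+\log T)\log n\gtrsim(r+\log n)\log T$, so $\varsigma\sqrt{\log n}\gtrsim\eta\log T$. The supremum over $\mc M(\underline\mu)$ is at least the prior average minus $o(1)$, which completes the proof.\qed

\section{Further proofs}\label{app:further}

\subsection{Moment bounds under strong mixing}

We use $\Vert X\Vert_p\lesssim p\Vert X\Vert_{\psi_1}$ and three known inequalities. The first is Davydov's inequality \citep[Corollary~A.2]{hh80}. If $U$ depends on the process up to time $t$, $V$ depends on it from time $t+b$ onwards, and $1/p+1/p'\le1/2$, then
\begin{align}\label{eq:dav}
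|\Cov(U,V)|\le8\,\alpha(b)^{1/2}\Vert U\Vert_p\Vert V\Vert_{p'} .
\end{align}
Secondly, let $\mbf Z_l$ be independent centred random vectors, $p\ge1$ and $V_0=\sup_{\Vert\mbf v\Vert=1}\sum_l\E(\mbf v^\top\mbf Z_l)^2$. Proposition~3.1 of \citet{glz00} gives
\begin{align}\label{eq:glz}
\Big(\E\Big\Vert\sum_l\mbf Z_l\Big\Vert^p\Big)^{1/p}\lesssim\E\Big\Vert\sum_l\mbf Z_l\Big\Vert+\sqrt{pV_0}+p\big(\E\max_l\Vert\mbf Z_l\Vert^p\big)^{1/p}.
\end{align}
Thirdly, for independent positive semi-definite $m\times m$ matrices $\mbf Y_l$ and $p\ge1$, Theorem~A.1 of \citet{cgt12} gives
\begin{align}\label{eq:cgt}
\Big(\E\Big\Vert\sum_l\mbf Y_l\Big\Vert^p\Big)^{1/p}\lesssim\Big\Vert\sum_l\E\mbf Y_l\Big\Vert+(p+\log m)\big(\E\max_l\Vert\mbf Y_l\Vert^p\big)^{1/p}.
\end{align}
The constants in \eqref{eq:glz} and \eqref{eq:cgt} are absolute. We transfer these bounds to mixing data by comparing polynomial moments, which avoids a high-dimensional coupling.

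\begin{lem}\label{lem:dec}
Let the random vectors $\mbf Z_1,\ldots,\mbf Z_N$ depend on the process over time intervals that are pairwise at distance at least $b$. Let $\wt{\mbf Z}_1,\ldots,\wt{\mbf Z}_N$ be independent with the same marginal laws, and let $Q$ be a homogeneous polynomial of degree $d$ in their coordinates. Suppose that $d\log T=o(b^\beta)$. Suppose also that, for a fixed $C$, the absolute coefficients of $Q$ sum to at most $T^{Cd}$ and each coordinate has $L_{2d}$ norm at most $T^C$. Then $|\E Q(\mbf Z)-\E Q(\wt{\mbf Z})|\le1$ for large $T$.
\end{lem}

\begin{proof}
Write a monomial as $U_1\cdots U_m$ with $m\le d$, by grouping the coordinates of each $\mbf Z_l$ and ordering the groups in time. Then
\[
\E\prod_{l}U_l-\prod_l\E U_l=\sum_{l<m}\Big(\prod_{l'<l}\E U_{l'}\Big)\Cov(U_l,\,U_{l+1}\cdots U_m).
\]
By H\"older's inequality, a product of $d'$ coordinates has $L_{2d/d'}$ norm at most $T^{Cd'}$. So \eqref{eq:dav} bounds each summand by $8\alpha(b)^{1/2}T^{Cd}$. Summing over monomials, the difference is at most $8dT^{2Cd}\exp(-c_\alpha b^\beta/2)$, which tends to zero.
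\end{proof}

From now on, $p_1=2\lceil r+\log n\rceil$ and $p_2=2\lceil\log T\rceil$. By Assumption~\ref{as:dim}, $p_1\lesssim T^{(\beta\wedge1)/12}$.

\begin{lem}\label{lem:mom}
Let $J\in\{\mc A,\mc B\}$ and $m\le n$. Let $\xi_t\in\R$ and $\bm\zeta_t\in\R^m$ be non-random functions of $(\mbf f_t,\bm\vep_t)$ with $\Vert\xi_t\Vert_{\psi_1}\le1$ and $\Vert\bm\zeta_t\Vert_{\psi_1}\le1$. Let $D\ge1$ satisfy $D^2\ge\sum_j\max_t\Vert\zeta_{jt}\Vert_{\psi_1}^2$. Then
\begin{align}
\Big(\E\Big\Vert\frac1{|J|}\sum_{t\in J}\{\xi_t\bm\zeta_t-\E(\xi_t\bm\zeta_t)\}\Big\Vert^{p_1}\Big)^{1/p_1}&\lesssim\frac D{\sqrt T}+\eta,\label{eq:vec}\\
\Big[\E\,\tr\Big\{\Big(\frac1{|J|}\sum_{t\in J}\bm\zeta_t\bm\zeta_t^\top\Big)^{p_2}\Big\}\Big]^{1/p_2}&\lesssim1+\frac{D^2\ell_T}{T\log T}.\label{eq:mat}
\end{align}
\end{lem}

\begin{proof}
By Minkowski's inequality, $(\E\Vert\bm\zeta_t\Vert^p)^{1/p}\lesssim pD$ for all $p\ge2$.

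For \eqref{eq:vec}, cut $J$ into consecutive blocks of length $b=\lceil T^{1/4}\rceil$, the last possibly shorter. We treat the odd and the even blocks separately, and let $\mbf Z_l$ be the centred block sums in one of the two families. Since $\sum_j\alpha(j)^{1/2}<\infty$, \eqref{eq:dav} with $p=p'=4$ gives $\E\Vert\mbf Z_l\Vert^2\lesssim bD^2$ and $\E(\mbf v^\top\mbf Z_l)^2\lesssim b$ for unit $\mbf v$. With $\bar p=p_1\vee p_2$, the independent copies satisfy
\[
\big(\E\max_l\Vert\wt{\mbf Z}_l\Vert^{p_1}\big)^{1/p_1}\le T^{1/\bar p}\max_l\big(\E\Vert\mbf Z_l\Vert^{\bar p}\big)^{1/\bar p}\lesssim b\bar p^2D .
\]
As $b\bar p^3\lesssim\sqrt T$, \eqref{eq:glz} gives $(\E\Vert\sum_l\wt{\mbf Z}_l\Vert^{p_1})^{1/p_1}\lesssim\sqrt T(D+\sqrt{p_1})$. Now $\Vert\sum_l\mbf Z_l\Vert^{p_1}$ is a polynomial of degree $p_1$ with coefficient sum at most $(nT^2)^{p_1/2}$, and $p_1\log T=o(b^\beta)$. Lemma~\ref{lem:dec} therefore transfers the bound to the $\mbf Z_l$. Dividing by $|J|\ge T/5$ proves \eqref{eq:vec}.

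For \eqref{eq:mat}, split $J$ into residue classes $J'$ modulo $b=\lceil(\log T)^{3/\beta}\rceil$. We have $\Vert\E(\bm\zeta_t\bm\zeta_t^\top)\Vert\lesssim1$ and $(mT)^{1/p_2}\lesssim1$. For independent copies of the $\bm\zeta_t$, \eqref{eq:cgt} thus gives
\[
\Big[\E\,\tr\Big\{\Big(\sum_{t\in J'}\wt{\bm\zeta}_t\wt{\bm\zeta}_t^\top\Big)^{p_2}\Big\}\Big]^{1/p_2}\lesssim|J'|+D^2\log^3T .
\]
The trace is a polynomial of degree $2p_2$ with coefficient sum at most $(nT)^{p_2}$, and $p_2\log T=o(b^\beta)$. By Lemma~\ref{lem:dec}, the bound also holds for the $\bm\zeta_t$. Summing over the $b$ classes, by the triangle inequality for the Schatten norm in $L_{p_2}$, proves \eqref{eq:mat}.
\end{proof}

\subsection{Proof of the results in Section~\ref{app:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
By Markov's inequality, $\p(|Y|>e\Vert Y\Vert_p)\le e^{-p}$. Since $e^{-p_1}\le5^{-r}n^{-2}$, an $L_{p_1}$ bound gives a bound for up to $5^r\vee n$ variables simultaneously, with probability tending to one. Let $\mc S$ be a $1/2$-net of the unit sphere of $\R^r$ with $|\mc S|\le5^r$. Any matrix $\mbf M$ with $r$ columns satisfies $\Vert\mbf M\Vert\le2\max_{\mbf v\in\mc S}\Vert\mbf M\mbf v\Vert$. Below, $\xi_t$ is either $\mbf v^\top\mbf f_t/B$ with $\mbf v\in\mc S$, or $\vep_{it}/B$ with $i\le n$.

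(i) Apply \eqref{eq:vec} with $\bm\zeta_t=\mbf f_t/B$ and $D^2=r$. By Assumption~\ref{as:id}~(i), each of $\Vert\G_f-\mbf I_r\Vert$, $\Vert\G_f^{\mc A}-\mbf I_r\Vert$ and $\max_i\Vert\G_{\vep f}^\top\ph_i\Vert$ is $\lesssim\eta$ with probability tending to one.

(ii) Let $\mbf z$ be $\G_{\vep f}\mbf v$ or $(\G_\vep-\E\G_\vep)\ph_i$. First consider a deterministic projection $\PP=\mbf U\mbf U^\top$, where $\mbf U$ has at most $n\wedge T$ orthonormal columns. Lemma~\ref{lem:mom} with $\bm\zeta_t=\mbf U^\top\bm\vep_t/(B\sigma)$ and $D^2=n\wedge T$ gives
\begin{align}\label{eq:proj}
\big\{\E(\mbf z^\top\PP\mbf z)^{p_1/2}\big\}^{1/p_1}\lesssim\sigma,\qquad
\big[\E\,\tr\{(\PP\G_\vep)^{p_2}\}\big]^{1/p_2}\lesssim\sigma^2\Big(1+\frac{(n\wedge T)\ell_T}{T}\Big)\lesssim\frac\sigma h .
\end{align}
The last step uses $h\sigma\to0$ and $h\sigma(n\wedge T)/T\le c_0T^{-(1-\nu)/2}$. By conditioning, \eqref{eq:proj} also holds for a copy of $\PP_n$ that is independent of the data. Both expressions inside the expectations are homogeneous polynomials, in $(\PP,\mbf z)$ and $(\PP,\G_\vep)$ respectively. Their degrees are $3p_1/2$ and $2p_2$, and their coefficient sums are at most $n^{p_1}$ and $n^{2p_2}$. The entries of $\PP_n$ are bounded by one, and those of $\mbf z$ and $\G_\vep$ have $L_p$ norms $\lesssim p^2$. Lemma~\ref{lem:dec} with $b=\lceil\sqrt T\rceil$ therefore gives \eqref{eq:proj} for $\PP_n$ itself. Part (ii) follows because $\tr\{(\PP_n\G_\vep)^{p_2}\}\ge\Vert\PP_n\G_\vep\PP_n\Vert^{p_2}$ and
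\[
\Vert\E(\G_\vep)\ph_i\Vert\le\max_t\sup_{\Vert\mbf u\Vert=1}\Vert\mbf u^\top\bm\vep_t\Vert_2\Vert\vep_{it}\Vert_2\lesssim\sigma .
\]

(iii) Apply Lemma~\ref{lem:mom} on $\mc A$ with $\bm\zeta_t=\bm\vep_t/(B\sigma)$ and $D^2=n/\sigma^2$. With probability tending to one,
\[
\Vert\G^{\mc A}_\vep\Vert\lesssim\sigma^2+\frac{n\ell_T}{T\log T},\qquad\Vert\G^{\mc A}_{\vep f}\Vert\lesssim\sigma+\sqrt{n/T},\qquad\Vert\G_f^{\mc A}-\mbf I_r\Vert\le\frac12 .
\]
The quadratic forms of $\G_x^{\mc A}$ and $\G_\vep^{\mc A}$ agree on the kernel of $\La^\top$. By the Courant--Fischer theorem, the $(r+1)$-th eigenvalue of $\G_x^{\mc A}$ is thus at most $\Vert\G_\vep^{\mc A}\Vert$. For $k\ge r$ and a unit vector $\mbf u\perp\mc V_k$, it follows that $\mbf u^\top\G_x^{\mc A}\mbf u\le\Vert\G_\vep^{\mc A}\Vert$. Squaring $\mbf u^\top\La\mbf f_t=\mbf u^\top\mbf x_t-\mbf u^\top\bm\vep_t$ and averaging over $\mc A$ gives $\frac12\Vert\La^\top\mbf u\Vert^2\le4\Vert\G_\vep^{\mc A}\Vert$, which is the first claim.

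For the second, the columns of $|\mc A|^{-1}\sum_{t\in\mc A}\mbf x_t\mbf f_t^\top=\La\G_f^{\mc A}+\G_{\vep f}^{\mc A}$ lie in $\mc V_n$. Hence $(\mbf I_n-\PP_n)\La=-(\mbf I_n-\PP_n)\G_{\vep f}^{\mc A}(\G_f^{\mc A})^{-1}$, which has norm at most $2\Vert\G_{\vep f}^{\mc A}\Vert$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Let $t\in\mc I$ and $p=2\lceil(\kappa+1)\log T\rceil$. Let $\mbf u$ be a function of the observations in $\mc A\cup\mc B$ with $\Vert\mbf u\Vert\le1$. These observations lie in a single interval at distance at least $\sqrt T$ from $t$. Lemma~\ref{lem:dec}, applied to the polynomial $(\mbf u^\top\bm\vep_t)^p$, gives
\[
\E(\mbf u^\top\bm\vep_t)^p\le1+\sup_{\Vert\mbf v\Vert\le1}\E(\mbf v^\top\bm\vep_t)^p ,
\]
so $\Vert\mbf u^\top\bm\vep_t\Vert_p\lesssim\sigma\log T$. Thus $|\mbf u^\top\bm\vep_t|\lesssim\sigma\log T$ outside an event of probability at most $e^{-p}\le T^{-2\kappa-2}$. In the same way, $|\mbf u^\top\mbf f_t|\lesssim\log T$ when $\mbf u\in\R^r$. Apply these bounds to the directions of $\wh{\mbf a}_{ik}$ and $\La^\top(\ph_i-\wh{\mbf a}_{ik})$ in \eqref{eq:err}. A union bound over at most $n^2T\le T^{2\kappa+1}$ triples $(i,k,t)$ completes the proof.
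\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Since $\mc V_k\subset\mc V_n$, Lemma~\ref{lem:event} gives, for every $\mbf a\in\mc V_k$,
\begin{align}\label{eq:noise}
\Vert\G_{\vep f}^\top(\ph_i-\mbf a)\Vert\le K(\eta+\sigma\Vert\mbf a\Vert),\qquad
\Vert\PP_k\G_\vep(\ph_i-\mbf a)\Vert\le K\sigma(1+\Vert\mbf a\Vert/h).
\end{align}
Partition $\La=[\La_1,\La_2]$ and $\mbf W=[\mbf W_1,\mbf W_2]$ after the $s$-th column. Assumption~\ref{as:id}~(ii) gives
\begin{align}\label{eq:weak}
\Vert\La_2^\top(\ph_i-\mbf a)\Vert\le\sqrt{\mu_{s+1}}\,(h+\Vert\mbf a\Vert).
\end{align}
By \eqref{eq:adm}, $\Vert(\mbf I_n-\PP_k)\mbf W_1\Vert\le1/2$, so all singular values of $\PP_k\mbf W_1$ are at least $1/2$. Consequently,
\begin{align}\label{eq:lift}
\text{for each }\mbf v\in\R^s\text{ there is }\mbf u\in\mc V_k\text{ with }\mbf W_1^\top\mbf u=\mbf v\text{ and }\Vert\mbf u\Vert\le2\Vert\mbf v\Vert .
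\end{align}
When $s=0$, we take $\mbf u=\mbf0$.

\medskip
(i) By \eqref{eq:lift}, there is $\mbf a^*\in\mc V_k$ with $\mbf W_1^\top\mbf a^*=\mbf W_1^\top\ph_i$ and $\Vert\mbf a^*\Vert\le2h$. Put $\mbf b^*=\ph_i-\mbf a^*$. Then $\La_1^\top\mbf b^*=\mbf0$, so $\Vert\La^\top\mbf b^*\Vert\le3h\sqrt{\mu_{s+1}}$ by \eqref{eq:weak}. Rewrite \eqref{eq:decomp} as $\G_x=\mbf H\mbf H^\top+\mbf S$, where
\[
\mbf H=\La\G_f^{1/2}+\G_{\vep f}\G_f^{-1/2},\qquad\mbf S=\G_\vep-\G_{\vep f}\G_f^{-1}\G_{\vep f}^\top .
\]
The matrix $\mbf S$ is a Schur complement of a Gram matrix, so it is positive semi-definite. Lemma~\ref{lem:event}, \eqref{eq:noise} and $\eta+h\sigma\to0$ give
\[
\Vert\mbf H^\top\mbf b^*\Vert\lesssim h\sqrt{\mu_{s+1}}+\eta+h\sigma,\qquad\Vert\PP_k\mbf S\mbf b^*\Vert\lesssim\sigma .
\]
Let $\mbf d=\mbf a-\mbf a^*\in\mc V_k$. Since $\Vert\mbf a^*\Vert\le\Vert\mbf a\Vert/2$, we have $\mbf d^\top\mbf a\ge\Vert\mbf a\Vert^2/2$ and $\Vert\mbf d\Vert\le3\Vert\mbf a\Vert/2$. Using $\mbf g=\tau\mbf a$,
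\begin{align*}
\tfrac12\Vert\mbf g\Vert\,\Vert\mbf a\Vert\le\mbf d^\top\mbf g=\mbf d^\top\G_x(\mbf b^*-\mbf d)
&\le\mbf d^\top\mbf H\mbf H^\top\mbf b^*-\Vert\mbf H^\top\mbf d\Vert^2+\mbf d^\top\mbf S\mbf b^*\\
&\le\tfrac14\Vert\mbf H^\top\mbf b^*\Vert^2+\tfrac32\Vert\mbf a\Vert\,\Vert\PP_k\mbf S\mbf b^*\Vert .
\end{align*}
This proves (i), because $(h\sigma)^2\le h\sigma\le\sigma\Vert\mbf a\Vert$ for large $T$.

\medskip
(ii) Put $\mbf b=\ph_i-\mbf a$, $\mbf y=\La^\top\mbf b$, $\mbf y_1=\La_1^\top\mbf b$ and $\mbf y_2=\La_2^\top\mbf b$. If $s=0$ or $\mbf y_1=\mbf0$, the claim follows from \eqref{eq:weak}. Otherwise, \eqref{eq:lift} provides $\mbf u\in\mc V_k$ with $\La_1^\top\mbf u=\mbf y_1$ and $\Vert\mbf u\Vert\le2\Vert\mbf y_1\Vert/\sqrt{\mu_s}$. Since $\mu_{s+1}\le\mu_s$, we have $\Vert\La_2^\top\mbf u\Vert\le2\Vert\mbf y_1\Vert$. Hence $\mbf z=\La^\top\mbf u$ satisfies
\[
\Vert\mbf z\Vert\le3\Vert\mbf y_1\Vert\qquad\text{and}\qquad\mbf z^\top\mbf y\ge\Vert\mbf y_1\Vert^2-2\Vert\mbf y_1\Vert\,\Vert\mbf y_2\Vert .
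\]
By \eqref{eq:decomp},
\[
\mbf u^\top\mbf g=\mbf z^\top\mbf y+\mbf z^\top(\G_f-\mbf I_r)\mbf y+\mbf u^\top\G_{\vep f}\mbf y+\mbf z^\top\G_{\vep f}^\top\mbf b+\mbf u^\top\G_\vep\mbf b .
\]
The second and third terms on the right are each at most $\Vert\mbf y_1\Vert\,\Vert\mbf y\Vert/4$ in absolute value, by Lemma~\ref{lem:event} and $\sqrt{\mu_s}\ge8K\sigma$. Dividing by $\Vert\mbf y_1\Vert$ gives
\[
\Vert\mbf y_1\Vert\le2\Vert\mbf y_2\Vert+\tfrac12\Vert\mbf y\Vert+3\Vert\G_{\vep f}^\top\mbf b\Vert+\frac{2}{\sqrt{\mu_s}}\big(\Vert\PP_k\G_\vep\mbf b\Vert+\Vert\mbf g\Vert\big).
\]
As $\Vert\mbf y\Vert\le\Vert\mbf y_1\Vert+\Vert\mbf y_2\Vert$, we obtain
\[
\Vert\mbf y\Vert\le6\Vert\mbf y_2\Vert+6\Vert\G_{\vep f}^\top\mbf b\Vert+\frac{4}{\sqrt{\mu_s}}\big(\Vert\PP_k\G_\vep\mbf b\Vert+\Vert\mbf g\Vert\big),
\]
and (ii) follows from \eqref{eq:noise} and \eqref{eq:weak}.
\end{proof}

\end{document}
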